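\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{Basic Adjoint Matching from a Single It\^o Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adjoint matching trains a feedback control by minimizing a Hamiltonian in which pathwise adjoint processes replace the gradient and Hessian of the cost-to-go. Domingo-Enrich and Han formulated this method for control-dependent drift and diffusion. Their main theorem says that the resulting loss has the same first variation as the control objective, so that its critical points satisfy the Hamilton--Jacobi--Bellman (HJB) stationarity conditions. We give a short, self-contained proof. The two adjoints are the coefficients of one quadratic polynomial, and one application of It\^o's formula shows that this polynomial is the Taylor polynomial of the sampled cost. No tangent equations and no differentiable stochastic flow are needed. The statement requires two repairs, both forced by counterexamples: the drift of the second-order adjoint must be corrected, and stationarity holds only on the region that the process visits. The uniqueness assumption on the HJB equation can be dropped.
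\end{abstract}

\section{Introduction}

Fine-tuning a diffusion model against a reward, and training one to sample from an unnormalized density, are problems of stochastic optimal control (SOC). \emph{Adjoint matching} \citep{am,as} solves them by simulating the current control, integrating an adjoint equation backward along each path, and fitting the control to the result.

\citet{dh} extended the method to problems in which the control enters both the drift and the diffusion. Their \emph{basic adjoint matching} (BAM) loss uses a first-order adjoint $a_t$ and a second-order adjoint $A_t$. Their Theorem~1 identifies the first variation of this loss with that of the SOC objective, and deduces stationarity and optimality of critical points.

Most of the work lies in showing that $a_t$ and $A_t$ are unbiased for the gradient and Hessian of the cost-to-go. The existing argument has four stages. It differentiates the state equation and pairs the tangent process with $a_t$. It differentiates again to obtain a second tangent process. It removes that process by another pairing with $a_t$. Finally, it pairs $A_t$ with two first tangents. The last two stages are only sketched there.

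We do not differentiate the state equation. Instead we start two trajectories at nearby points, call their difference $\delta_s$, and follow the scalar
\[
Q_s(\delta_s)=\ip{a_s}{\delta_s}+\tfrac12\ip{\delta_s}{A_s\delta_s}.
\]
The adjoint equations say precisely that this scalar, plus the accumulated difference in running cost, is conserved up to second order in $\delta$. At the final time $Q$ is the Taylor polynomial of the terminal cost. At the initial time it must therefore be the Taylor polynomial of the whole sampled cost. Our contributions are the following.

\begin{itemize}
\item \textbf{One computation for both adjoints (Lemma~\ref{lem:taylor}).} The four stages are replaced by one It\^o formula and a Taylor expansion of the coefficients. This step uses only $C^2$ coefficients and non-explosion. It also shows that the second-order expansion of the sampled cost exists, which the tangent method has to assume or import.

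\item \textbf{A complete proof of the BAM theorem (Theorem~\ref{thm:bam}).} The remaining claims follow from a standard performance-difference identity. The diffusion may be degenerate and may depend on both state and control. The \emph{lean} version of the theorem follows in a few lines (Theorem~\ref{thm:lean}).

\item \textbf{Two necessary repairs (Appendix~\ref{app:examples}).} With the second-order adjoint equation as printed in \citet{dh}, the first-variation identity is false, so we prove it for the corrected equation. Their alternative formulation, with arbitrary unbiased estimators, is unaffected by this correction. We also state the support condition that their passage to pointwise stationarity uses implicitly.
\end{itemize}

\paragraph{Roadmap.}
Section~\ref{sec:background} fixes notation, and Section~\ref{sec:main} gives the adjoint equations and the theorems. Section~\ref{sec:smp} relates them to the stochastic maximum principle (SMP). Section~\ref{sec:related} discusses earlier work, including the ideas we borrow. The whole proof of the main theorem is in Appendix~\ref{app:bam}.

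\section{Background}\label{sec:background}

\subsection{The Control Problem}

Let $B$ be an $m$-dimensional Brownian motion, let $X_0\sim P_0$ be independent of it, and let $(\cF_t)$ be the filtration they generate. For a Markov control $w:\R^d\times[0,T]\to\R^k$, write $b^w(x,t)=b(x,w(x,t),t)$, and define $\sigma^w$ and $f^w$ in the same way. The problem is to minimize
\begin{align}
&\cJ(w)=\E\Big[\int_0^T f^w(X^w_t,t)\,\dd t+g(X^w_T)\Big],\label{eq:objective}\\
&\text{s.t.}\quad \dd X^w_t=b^w(X^w_t,t)\,\dd t+\sigma^w(X^w_t,t)\,\dd B_t,\qquad X_0^w=X_0.\label{eq:sde}
\end{align}
We call $w$ \emph{admissible} if it has polynomial growth and \eqref{eq:sde} has a unique strong solution, from $P_0$ and from every point $(x,t)$, whose supremum has moments of all orders.

Throughout, $u$ is a fixed admissible control, $X=X^u$, and $X^{x,t}$ is the solution under $u$ started from $x$ at time $t$. The \emph{sampled cost} and the \emph{cost-to-go} are
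\[
F(x,t)=\int_t^T f^u(X^{x,t}_s,s)\,\dd s+g(X^{x,t}_T),\qquad J(x,t)=\E[F(x,t)].
\]
A bare $\nabla$ acts on $x$, and for a vector field it denotes the Jacobian. Continuity of a function or of a derivative always means joint continuity in all variables.

\subsection{The Basic Adjoint Matching Objective}

For $c\in\R^k$, the Hamiltonian is
\[
H(x,t;c,p,M)=f(x,c,t)+\ip{b(x,c,t)}{p}+\tfrac12\Tr\big(\sigma\sigma^\top(x,c,t)\,M\big).
\]
Given processes $(a_t,A_t)$ computed under $u$, the expected BAM loss is
\begin{equation}\label{eq:loss}
L(w)=\E\int_0^T H\big(X_t,t;w(X_t,t),a_t,A_t\big)\,\dd t .
\end{equation}
The trajectory and the pair $(a,A)$ stay frozen as $w$ varies, which is the stop-gradient convention. Thus $u$ is a \emph{critical point} if $\frac{\dd}{\dd\eps}L(u+\eps v)|_{\eps=0}=0$ for every direction $v$.

We call $(a,A)$ \emph{unbiased} if it belongs to $L^r(\dd t\otimes\PP)$ for some $r>1$ and, for almost every $t$,
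\begin{equation}\label{eq:unbiased}
\E[a_t\mid X_t]=\nabla J(X_t,t),\qquad \E[A_t\mid X_t]=\nabla^2J(X_t,t).
\end{equation}

\section{The Adjoint Equations and the Matching Theorems}\label{sec:main}

\paragraph{Assumptions and scope.}
We work under the standing hypotheses of \citet[Section~3 and Lemmas~7--9]{dh}. They require, without listing them, whatever moment bounds justify differentiating under the expectation. The following two assumptions spell out what we use.

\begin{assumption}\label{ass:control}
The functions $b,\sigma,f,g$, the control derivatives of $b,\sigma,f$, and the control $u$ are continuous with polynomial growth. The cost-to-go is $C^{1,2}$, the functions $J,\nabla J,\nabla^2J$ have polynomial growth, and
\begin{equation}\label{eq:backward}
\partial_tJ+H\big(x,t;u(x,t),\nabla J,\nabla^2J\big)=0,\qquad J(\cdot,T)=g.
\end{equation}
A \emph{direction} is a continuous $v$ of polynomial growth such that $u+\eps v$ is admissible for small $\eps$ and $X^{u+\eps v}_t\to X_t$ in every $L^r$, uniformly in $t$. Smooth compactly supported functions are directions.
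\end{assumption}

The second assumption is needed only when $(a,A)$ are the adjoint processes defined below.

\begin{assumption}\label{ass:adjoint}
The functions $b^u,\sigma^u,f^u,g$ are $C^2$ in $x$. The adjoints belong to $L^r(\dd t\otimes\PP)$ for some $r>1$. The first two $x$-derivatives of $F$ commute with the expectation.
\end{assumption}

Here the derivatives of $F$ at $(x,t)$ are the random vector $p$ and the random symmetric matrix $M$, if they exist, for which
\begin{equation}\label{eq:derivatives}
F(x+y,t)-F(x,t)=\ip{p}{y}+\tfrac12\ip{y}{My}+o_\PP(|y|^2)\qquad(y\to0).
\end{equation}
The symbol $o_\PP(|y|^2)$ denotes a term whose ratio to $|y|^2$ tends to zero in probability. The pair $(p,M)$ is almost surely unique, so it agrees with the pathwise or $L^1$ derivatives whenever those exist. Commuting with the expectation means that $\E p=\nabla J$ and $\E M=\nabla^2J$. Remark~\ref{rem:moments} verifies this under the usual Lipschitz and growth conditions.

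\paragraph{The adjoint equations.}
Let $\sigma^u_j$ be the $j$-th column of $\sigma^u$, and let $G_j=\nabla\sigma^u_j$. Define the closed-loop SMP Hamiltonian
\[
\cH(x,t;a,q)=f^u(x,t)+\ip{a}{b^u(x,t)}+\sum_{j=1}^m\ip{q_j}{\sigma^u_j(x,t)},
\]
whose $x$-derivatives are taken with $(a,q)$ fixed. With all coefficients evaluated at $(X_s,s)$, set
\begin{equation}\label{eq:qU}
q_j=-G_j^\top a,\qquad U_j=-\Big(AG_j+G_j^\top A+\sum_{i=1}^d a^{(i)}\nabla^2\sigma^u_{ij}\Big).
\end{equation}
The adjoints $a_s\in\R^d$ and $A_s=A_s^\top\in\R^{d\times d}$ solve
\begin{align}
\dd a&=-\nabla\cH\,\dd s+\sum_j q_j\,\dd B^j,\label{eq:a}\\
\dd A&=-\Big(\nabla^2\cH+A\nabla b^u+(\nabla b^u)^\top A+\sum_j\big(G_j^\top AG_j+U_jG_j+G_j^\top U_j\big)\Big)\dd s+\sum_jU_j\,\dd B^j,\label{eq:A}
\end{align}
with $a_T=\nabla g(X_T)$ and $A_T=\nabla^2g(X_T)$.

These processes depend on the future, so we say what it means to solve backward along a path. The system is affine in $(a,A)$, with continuous adapted coefficients. Its It\^o solution with a deterministic value $z$ at time $t$ is therefore
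\begin{equation}\label{eq:affine}
(a_s,A_s)=\Phi_sz+\varphi_s,\qquad s\in[t,T].
\end{equation}
The fundamental matrix $\Phi$ is invertible: if $\dd\Phi=\dd K\,\Phi$, then its inverse solves $\dd\Psi=\Psi(-\dd K+\dd K\,\dd K)$. The adjoints are defined by substituting into \eqref{eq:affine} the unique random $z$ that meets the terminal condition. By the flow property of \eqref{eq:affine}, the result does not depend on the choice of $t\le s$. It satisfies \eqref{eq:a}--\eqref{eq:A} with the integrals understood as limits in probability of left-endpoint sums.

Equation \eqref{eq:a} and the matrices $U_j$ are those of \citet[Eqs.~(30) and (33)]{dh}. Equation \eqref{eq:A} corrects their Eq.~(32), whose drift contains
\begin{equation}\label{eq:repair}
\tfrac12\sum_{i,j}a^{(i)}\nabla^2\sigma^u_{ij}\,G_j
\qquad\text{in place of}\qquad
\sum_j\Big(U_jG_j+G_j^\top U_j+\sum_iq_j^{(i)}\nabla^2\sigma^u_{ij}\Big).
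\end{equation}
The two equations agree when $\sigma^u$ does not depend on $x$.

\medskip
Let $S\subseteq\R^d\times[0,T]$ be the support of the occupation measure $\mu(\dd x,\dd t)=\PP(X_t\in\dd x)\,\dd t$. It is the whole space if, for instance, $X_t$ has a positive density for every $t>0$.

\begin{theorem}[Basic adjoint matching]\label{thm:bam}
Let Assumption~\ref{ass:control} hold.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:adjoint}, the adjoints \eqref{eq:a}--\eqref{eq:A} are unbiased.
\end{enumerate}
Let $L$ be formed from these adjoints, or from any other unbiased pair.
\begin{enumerate}
\item[(ii)] For every direction $v$,
\[
\frac{\dd}{\dd\eps}L(u+\eps v)\Big|_{\eps=0}
=\frac{\dd}{\dd\eps}\cJ(u+\eps v)\Big|_{\eps=0}
=\int\ip{v}{\nabla_cH(x,t;u,\nabla J,\nabla^2J)}\,\dd\mu .
\]
\item[(iii)] The control $u$ is critical if and only if, at every $(x,t)\in S$,
\begin{equation}\label{eq:stationary}
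\nabla_cH\big(x,t;u(x,t),\nabla J(x,t),\nabla^2J(x,t)\big)=0.
\end{equation}
\item[(iv)] Suppose that $c\mapsto H(x,t;c,\nabla J,\nabla^2J)$ is convex for all $(x,t)$. Then \eqref{eq:stationary} holds at a point exactly when $u(x,t)$ minimizes this function. If $u$ is critical and $S=\R^d\times[0,T]$, then
\[
\partial_tJ+\inf_{c\in\R^k}H(x,t;c,\nabla J,\nabla^2J)=0,\qquad J(\cdot,T)=g,
\]
$J$ is the value function, and $u$ is optimal.
\end{enumerate}
\end{theorem}

When $\sigma=\sigma(t)$, the second-order term of $H$ does not involve the control. The \emph{lean} loss is \eqref{eq:loss} with $H$ replaced by $\tilde H(x,t;c,p)=f(x,c,t)+\ip{b(x,c,t)}{p}$ and with $a$ replaced by the solution of
\begin{equation}\label{eq:lean}
\dot{\tilde a}_s=-(\nabla_1b)^\top\tilde a_s-\nabla_1f,\qquad \tilde a_T=\nabla g(X_T).
\end{equation}
Here $\nabla_1$ differentiates in the state with the control held fixed, at $(X_s,u(X_s,s),s)$. The next statement is Theorem~2 of \citet{dh}, again with the support made explicit.

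\begin{theorem}[Lean adjoint matching]\label{thm:lean}
Let $\sigma=\sigma(t)$, and let Assumptions~\ref{ass:control} and~\ref{ass:adjoint} hold. Suppose that $b,f,u$ are $C^1$ in $x$ with derivatives of polynomial growth, that $\tilde a\in L^r(\dd t\otimes\PP)$ for some $r>1$, and that the fundamental matrices of $\dot Y_s=\nabla b^u(X_s,s)Y_s$ have bounded moments of all orders. If $u$ is critical for the lean loss, then $\nabla_c\tilde H(x,t;u,\nabla J)=0$ on $S$, and Theorem~\ref{thm:bam}(iv) applies to $u$.
\end{theorem}

\section{Connection to the Stochastic Maximum Principle}\label{sec:smp}

Equations \eqref{eq:a}--\eqref{eq:A} have exactly the form of the adjoint equations of \citet{peng}, written for the closed-loop coefficients. The difference lies in how $q$ and $U$ are chosen. In the SMP they are unknowns, determined by requiring the solution to be adapted. Here they are prescribed by \eqref{eq:qU} so as to cancel the noise in $Q_s(\delta_s)$, and adaptedness is given up. This is why the equations can be solved along each path.

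The remaining theorem of \citet[Theorem~5]{dh} identifies lean adjoint matching with a method of successive approximations. It already has a short proof, given there and by \citet{mei}, which we recall. Let $(p,q)$ be the adapted, square-integrable solution of $\dd p=-((\nabla_1b)^\top p+\nabla_1f)\,\dd s+q\,\dd B$ with $p_T=\nabla g(X_T)$. Let $\dot Z=(\nabla_1b)Z$ with $Z_t=I$, and assume that $Z$ has bounded moments. Comparing $Z^\top p$ with $Z^\top\tilde a$ gives
\[
\tilde a_t-p_t=\int_t^TZ_s^\top q_s\,\dd B_s,\qquad\text{so}\qquad p_t=\E[\tilde a_t\mid\cF_t].
\]
Since $\tilde H$ is affine in its last argument, $p$ and $\tilde a$ define the same expected loss, and hence the same gradient flow.

\section{Related work}\label{sec:related}

\paragraph{Adjoint matching.}
Both theorems are due to \citet{dh}, up to the changes described above, and they extend results of \citet{am}. Later proofs that critical points are optimal include those of \citet{ram} and \citet{wam}. These treat quadratic control costs and uncontrolled diffusion, where no second-order adjoint arises.

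\paragraph{Pathwise adjoints.}
First-order adjoints for SDEs were derived through stochastic flows by \citet{li}; see also \citet{kidger}. At second order, \citet{choy} use flow composition and the chain rule. \citet{jeon} differentiate a time discretization and pass to the limit to recover adapted adjoints. Lemma~\ref{lem:taylor} needs neither a differentiable flow nor a discretization.

\paragraph{Stochastic control.}
The closest antecedent of Lemma~\ref{lem:taylor} is the argument of \citet{zhou}, presented in \citet[Chapter~5]{yz}. It pairs Peng's adapted adjoints with the difference of two trajectories to place them in the superjet of the value function. We borrow that pairing. There the martingale terms are removed by conditioning. Here they cancel to second order, which gives an expansion of the sampled cost itself. Carrying a quadratic model of the cost backward along a trajectory is the idea of differential dynamic programming \citep{jm}.

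\paragraph{Policy gradients.}
We claim no novelty for Steps~2--4 of Appendix~\ref{app:bam}. They combine the classical verification argument with the performance-difference identity and frozen-trajectory surrogate of \citet{kl}. Continuous-time versions of the identity appear in \citet{zty}, in \citet{cgz}, and in the proof of Lemma~7 of \citet{dh}. The resulting gradient formula goes back at least to \citet{gm}.

\section{Conclusion}

The BAM theorem rests on two facts. The adjoints are the Taylor coefficients of the sampled cost, and the loss is the performance difference with the trajectory frozen. Each follows from one use of It\^o's formula. The first computation also determines the adjoint equations, including the drift that an implementation with controlled diffusion should use.

\appendix

\section{Proof of Theorem~\ref{thm:bam}: Basic Adjoint Matching}\label{app:bam}

\paragraph{Step 1: unbiasedness.}
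Along $X^{x,t}$, Lemma~\ref{lem:taylor} below shows that $(a_t,A_t)$ are the derivatives of $F$ at $(x,t)$. By Assumption~\ref{ass:adjoint}, their means are $\nabla J(x,t)$ and $\nabla^2J(x,t)$. Along $X$, the pair $(a_t,A_t)$ is computed in the same way from $X_t$ and the increments of $B$ after $t$. These increments are independent of $\cF_t$, so \eqref{eq:unbiased} follows. This proves (i).

\paragraph{Step 2: two difference formulas.}
Put
\[
h(x,t;c)=\partial_tJ(x,t)+H\big(x,t;c,\nabla J(x,t),\nabla^2J(x,t)\big),
\]
so that $h(x,t;u(x,t))=0$ by \eqref{eq:backward}. For every admissible $w$,
\begin{align}
\cJ(w)-\cJ(u)&=\E\int_0^T h\big(X^w_t,t;w(X^w_t,t)\big)\,\dd t,\label{eq:diffJ}\\
L(w)-L(u)&=\E\int_0^T h\big(X_t,t;w(X_t,t)\big)\,\dd t.\label{eq:diffL}
\end{align}
The first identity is It\^o's formula for $J(X^w_t,t)$, together with $\cJ(u)=\E J(X_0,0)$. Its stochastic integral has mean zero by the growth and moment bounds. For the second, condition on $X_t$ in \eqref{eq:loss} and use \eqref{eq:unbiased}, noting that $H$ is affine in $(p,M)$.

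\paragraph{Step 3: first variation and stationarity.}
Take $w=u+\eps v$. Since $h$ vanishes at $u$,
\[
\eps^{-1}h(x,t;u+\eps v)=\int_0^1\ip{v}{\nabla_ch(x,t;u+\theta\eps v)}\,\dd\theta .
\]
The right side is continuous in $(x,t,\eps)$ and has polynomial growth in $x$, uniformly for $|\eps|\le1$. Divide \eqref{eq:diffJ} and \eqref{eq:diffL} by $\eps$. Since $X^w_t\to X_t$ with bounded moments, uniform integrability shows that both quotients tend to $\int\ip{v}{\nabla_ch(x,t;u)}\,\dd\mu$. This proves (ii).

The function $\nabla_ch(x,t;u(x,t))$ is continuous. It is therefore $\mu$-orthogonal to all directions, which include the smooth bump functions, exactly when it vanishes on $S$. This proves (iii).

\paragraph{Step 4: optimality.}
The stationary points of a differentiable convex function are its minimizers. If $u$ is critical and $S$ is the whole space, it follows that $\inf_ch(x,t;c)=h(x,t;u(x,t))=0$ everywhere. This is the HJB equation. In particular $h\ge0$, so \eqref{eq:diffJ} gives $\cJ(w)\ge\cJ(u)$ for every admissible $w$. The same identity holds from any starting point $(x,t)$, so $J$ is the value function. This proves (iv). \qed

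\begin{lemma}[The adjoints are Taylor coefficients]\label{lem:taylor}
Suppose that $b^u,\sigma^u,f^u,g$ are $C^2$ in $x$ and that the solutions $X^{x,t}$ do not explode. Fix $(x,t)$, and let $(a,A)$ be the adjoints along $X^{x,t}$. Then, as $y\to0$,
\begin{equation}\label{eq:taylor}
F(x+y,t)-F(x,t)=\ip{a_t}{y}+\tfrac12\ip{y}{A_ty}+o_\PP(|y|^2).
\end{equation}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:taylor}}

Drop the superscript $u$, and write $X=X^{x,t}$ and $\delta=X^{x+y,t}-X$. For a function $\phi$ and a vector $\eta\in\R^d$, let $\Delta\phi=\phi(X_s+\eta,s)-\phi(X_s,s)$. With $\eta=\delta_s$ we then have
\[
\dd\delta=\Delta b\,\dd s+\sum_j\Delta\sigma_j\,\dd B^j,\qquad\delta_t=y.
\]

\paragraph{Step 1: It\^o's formula.}
For now, let $(a,A)$ be the adapted solution \eqref{eq:affine} with a deterministic value $z$ at time $t$. Denote the drifts of $a$ and $A$ by $\alpha$ and $\Gamma$. Put $Q_s(\eta)=\ip{a_s}{\eta}+\frac12\ip{\eta}{A_s\eta}$ and
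\[
R_y(z)=Q_T(\delta_T)-Q_t(y)+\int_t^T\big(f(X_s+\delta_s,s)-f(X_s,s)\big)\,\dd s .
\]
It\^o's formula gives $R_y(z)=\int_t^TD_s(\delta_s)\,\dd s+\sum_j\int_t^TN_{s,j}(\delta_s)\,\dd B^j_s$, where
\begin{align*}
N_{s,j}(\eta)&=\ip{q_j}{\eta}+\tfrac12\ip{\eta}{U_j\eta}+\ip{a+A\eta}{\Delta\sigma_j},\\
D_s(\eta)&=\ip{\alpha}{\eta}+\tfrac12\ip{\eta}{\Gamma\eta}+\Delta\cH+\ip{A\eta}{\Delta b}
+\sum_j\ip{U_j\eta+\tfrac12A\Delta\sigma_j}{\Delta\sigma_j},
\end{align*}
and $\Delta\cH=\Delta f+\ip{a}{\Delta b}+\sum_j\ip{q_j}{\Delta\sigma_j}$.

\paragraph{Step 2: the integrands vanish to second order.}
Expanding at $\eta=0$,
\begin{align*}
N_{s,j}(\eta)&=\ip{q_j+G_j^\top a}{\eta}
+\tfrac12\Big\langle\eta,\Big(U_j+AG_j+G_j^\top A+\sum_ia^{(i)}\nabla^2\sigma_{ij}\Big)\eta\Big\rangle+o(|\eta|^2),\\
D_s(\eta)&=\ip{\alpha+\nabla\cH}{\eta}
+\tfrac12\Big\langle\eta,\Big(\Gamma+\nabla^2\cH+A\nabla b+(\nabla b)^\top A\\
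&\hspace{12em}+\sum_j\big(G_j^\top AG_j+U_jG_j+G_j^\top U_j\big)\Big)\eta\Big\rangle+o(|\eta|^2).
\end{align*}
The four coefficients are zero, because their vanishing is exactly \eqref{eq:qU}, \eqref{eq:a} and \eqref{eq:A}. Almost surely the remainders are uniform in $s$, since $X,a,A$ have continuous paths and the second derivatives are continuous.

\paragraph{Step 3: the integrals are negligible.}
Let $\tau$ be the first time at which $|X_s|\ge\rho$ or $|\delta_s|\ge1$, capped at $T$. The coefficients are Lipschitz on the ball of radius $\rho+1$, so the inequalities of Doob and Gr\"onwall give $\E\sup_{s\le\tau}|\delta_s|^2\le C_\rho|y|^2$. Hence, for $\lambda|y|<1$,
\[
\PP\big(\sup\nolimits_s|\delta_s|>\lambda|y|\big)\le\PP\big(\sup\nolimits_s|X_s|\ge\rho\big)+C_\rho\lambda^{-2}.
\]
Choosing $\rho$ and then $\lambda$ large shows that $\sup_s|\delta_s|/|y|$ is bounded in probability as $y\to0$. By Step~2, $D_s(\delta_s)$ and $N_{s,j}(\delta_s)$ are then $o_\PP(|y|^2)$ uniformly in $s$. Lebesgue and It\^o integrals are continuous under uniform convergence in probability, so $R_y(z)=o_\PP(|y|^2)$.

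\paragraph{Step 4: the terminal condition.}
By \eqref{eq:affine}, $R_y(z)$ is affine in $z$. In a basis $(e_i)$,
\[
R_y(z)=R_y(0)+\sum_iz_i\big(R_y(e_i)-R_y(0)\big).
\]
The estimate of Step~3 therefore extends to every random $z$ that does not depend on $y$. Choose the $z$ that defines the adjoints. Then $Q_T$ is the second-order Taylor polynomial of $g(X_T+\cdot)-g(X_T)$, and so
\[
Q_T(\delta_T)=g(X_T+\delta_T)-g(X_T)+o_\PP(|y|^2).
\]
Substituting this into $R_y(z)=o_\PP(|y|^2)$ gives \eqref{eq:taylor}. \qed

\begin{remark}[Checking Assumption~\ref{ass:adjoint}]\label{rem:moments}
Suppose that $\nabla b^u$ and $\nabla\sigma^u$ are bounded and that the second derivatives of $b^u,\sigma^u,f^u,g$ have polynomial growth. Then $\sup_s|\delta_s|/|y|$ is bounded in every $L^r$. The linear equations for $\Phi$, $\Phi^{-1}$ and $\varphi$ are block triangular. Their diagonal blocks are bounded, and their other coefficients have polynomial growth in $X$. These processes, and hence the adjoints, therefore have moments of all orders.

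By Taylor's formula, $|D_s(\eta)|$ and $|N_{s,j}(\eta)|$ are at most $|\eta|^2$ times a polynomial in $|X_s|,|\eta|,|a_s|,|A_s|$. The Burkholder--Davis--Gundy and H\"older inequalities now show that the remainder in \eqref{eq:taylor}, divided by $|y|^2$, is bounded in $L^2$ for $|y|\le1$. It thus tends to zero in $L^1$. Taking expectations in \eqref{eq:taylor} gives $\E a_t=\nabla J(x,t)$ and $\E A_t=\nabla^2J(x,t)$.
\end{remark}

\section{Proof of Theorem~\ref{thm:lean}: Lean Adjoint Matching}\label{app:lean}

Let $\xi_s=\nabla_c\tilde H(X_s,s;u(X_s,s),\tilde a_s)$. Criticality says that $\E\int_0^T\ip{v(X_s,s)}{\xi_s}\,\dd s=0$ for all directions $v$. Hence $\E[\xi_s\mid X_s]=0$ for almost every $s$. Since $\xi_s$ depends only on the path after time $s$, the Markov property gives $\E[\xi_s\mid\cF_s]=0$.

Here $G_j=0$, so \eqref{eq:a} is an ordinary differential equation. Subtracting \eqref{eq:lean} from it and using the chain rule,
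\[
\frac{\dd}{\dd s}(a_s-\tilde a_s)=-(\nabla b^u)^\top(a_s-\tilde a_s)-(\nabla u)^\top\xi_s,\qquad a_T-\tilde a_T=0.
\]
With $\dot Y=(\nabla b^u)Y$ and $Y_t=I$, the solution is
\[
a_t-\tilde a_t=\int_t^TY_s^\top\nabla u(X_s,s)^\top\xi_s\,\dd s .
\]
The factor multiplying $\xi_s$ is $\cF_s$-measurable, so the integral has zero conditional mean given $\cF_t$. By Theorem~\ref{thm:bam}(i), the pair $(\tilde a_t,\nabla^2J(X_t,t))$ is therefore unbiased. Its BAM loss differs from the lean loss by a term that does not depend on $w$. Parts (iii) and (iv) of Theorem~\ref{thm:bam} finish the proof. \qed

\section{Why the Two Repairs Are Necessary}\label{app:examples}

\paragraph{The second-order drift.}
Take $d=m=k=1$, $b=f=0$, $\sigma(x,c,t)=cx$, $g(x)=x^2/2$, $X_0=1$, and $u\equiv v\equiv1$. Then $\E X_t^2=e^t$ and $\cJ(u+\eps v)=\frac12e^{(1+\eps)^2T}$, so the true first variation is $Te^T$. Both versions of the second-order adjoint equation read
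\[
\dd A=\kappa A\,\dd t-2A\,\dd B,\qquad A_T=1,
\]
with $\kappa=3$ for \eqref{eq:A} and $\kappa=-1$ for the printed version in \eqref{eq:repair}. The solution is $A_t=\exp\big(2(B_T-B_t)-(\kappa-2)(T-t)\big)$, which is independent of $X_t$. The first variation of $L$ is thus
\[
\E\int_0^TX_t^2A_t\,\dd t=\int_0^Te^te^{(4-\kappa)(T-t)}\,\dd t .
\]
This equals $Te^T$ only for $\kappa=3$.

Changing the stochastic integral does not rescue the printed equation. Evaluate integrands at a fraction $\theta\in[0,1]$ of each time step, so that $\theta=0,\frac12,1$ give the It\^o, Stratonovich and backward It\^o integrals. In the example above, the printed equation then has $\kappa=-1+4\theta$, which forces $\theta=1$. Now take $d=2$, $m=1$, $b=f=0$, $\sigma=(1,x_1^3)^\top$ and $g=x_2$. Here $J=x_2$, so $\nabla^2J=0$. The printed equation gives $A_t^{11}=\int_t^T6X^{(1)}_s\,\dd B_s$, whose mean is $6\theta(T-t)$. Unbiasedness in this example forces $\theta=0$.

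\paragraph{The support condition.}
Take $d=k=1$, $b=c$, $\sigma=0$, $f=c^2/2$, $g(x)=2\cos x$, $X_0=0$, $T=1$, and $u\equiv0$. Then $J=2\cos x$, and the left side of \eqref{eq:stationary} is $-2\sin x$. It vanishes on $S=\{0\}\times[0,1]$, so $u$ is critical, but it does not vanish identically. Although $H$ is strictly convex in $c$, the control $u$ is not optimal: a small constant control $c\ne0$ costs $c^2/2+2\cos c<2=\cJ(u)$.

\end{document}
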